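\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Optimal Matrix-Vector Algorithms for Constrained Rank-One\\ Approximations of Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheap algorithms for sparse PCA, such as the conditional gradient method with unit step size, see the data matrix $B$ only through matrix-vector products. We determine how well such algorithms can maximize $z^TBx$ when $B$ has independent standard Gaussian entries and $x,z$ range over arbitrary compact subsets of unit spheres. Let $w$ be the sum of the Gaussian widths of the two sets. We give a threshold $V$, defined by linear maximization problems, such that for large $w$ the expected value $V-\eps w$ is reached with $O(\eps^{-2})$ products, while $V+\eps w$ requires $\Omega_\eps(w^2)$ products. Computation between products is unrestricted in both statements. The same threshold bounds all stable (overlap-concentrated) algorithms, even those that read the whole matrix.

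For sparse PCA with $k\to\infty$, $k/n\to0$ and $m$ proportional to $k\log(n/k)$, an explicit incremental scheme comes within a factor $1-\eps$ of the global optimum with a bounded number of products. If also $\log k=o(\log n)$, the unit step method started at the thresholded eigenvector stalls at an explicit fraction of the optimum, which can be as low as $1-1/e$. For the largest $k\times k$ submatrix, with $k/n$ a small constant, reaching $95\%$ of the optimum requires $\Omega(n)$ products.
\end{abstract}

\section{Introduction}

We consider the constrained rank-one approximation problem
\[
(P)\qquad \max\{\ip{z}{Bx}:\ x\in C,\ z\in K\},
\]
where $B\in\R^{m\times n}$ is a data matrix and $C\subset\R^n$, $K\subset\R^m$ are nonempty compact sets of unit vectors. When $K$ is the whole sphere, (P) amounts to maximizing the convex quadratic $x^TAx$ over $C$, with $A=B^TB$. If $C$ consists of the unit vectors with at most $k$ nonzero entries, this is sparse Principal Component Analysis (PCA). Other choices give $l_1$-constrained PCA, nonnegative PCA and the sparse singular value decomposition.

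Luss and Teboulle \cite{LT} showed that many cheap algorithms for these problems are instances of one method, ConGradU, which alternates matrix-vector products with linear maximization over the constraint set. On Gaussian data they found that the competing methods return similar values, but in high dimension they could not measure the gap to the optimum. This leaves two questions. Is there a common limit that no cheap method can pass? If so, does ConGradU reach it?

We answer both for data with independent standard Gaussian entries. The paper has three goals:
\begin{itemize}
\item To find, for arbitrary $C$ and $K$, the best value attainable through matrix-vector products. With $w$ the sum of the Gaussian widths of $C$ and $K$, it equals $V+o(w)$ for every budget $T$ with $1\ll T\ll w^2$ (Theorem~\ref{thm:main}).
\item To show that stable algorithms cannot beat $V$ to leading order, even with full access to $B$ (Theorem~\ref{thm:stable}).
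\item To measure the gap to the global optimum for very sparse problems. For sparse PCA with $m$ proportional to $k\log(n/k)$ and $1\ll k\ll n$, the gap vanishes for an incremental scheme. It does not vanish for ConGradU with its usual initialization when $\log k=o(\log n)$ (Theorem~\ref{thm:spca}). For the largest submatrix problem it cannot be closed cheaply (Proposition~\ref{prop:sub}).
\end{itemize}

The threshold involves only linear objectives. Suppose a cost vector is revealed gradually, as a Brownian motion $W_t$, and we want $X\in C$ with $\ip{X}{W_1}$ large. At each time $t$ we must announce a ball of squared radius $1-\sigma(t)$ that will contain $X$. If $w_\sigma(C)$ is the best expected value under this commitment, then
\begin{equation}\label{eq:V}
V=\sup_\sigma\ \{w_\sigma(C)+w_{\sigma^*}(K)\},
\end{equation}
where $\sigma$ is nondecreasing and $\sigma^*$ is its inverse. Without the commitments, the right-hand side would be Chevet's upper bound $w$ on the optimum of (P).

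Throughout, we count products and not arithmetic operations. This makes the impossibility results unconditional. It also means that, for a general set, we make no claim that the optimal scheme runs in polynomial time.

\subsection{Literature}

ConGradU is closely related to the generalized and truncated power methods \cite{JNRS,YZ}. Lower bounds on the number of products are known for unconstrained PCA \cite{SER}. For estimation problems with product priors, optimal first-order methods with a fixed number of iterations were found in \cite{CMW,MW}. We use the Gaussian conditioning technique of Bolthausen \cite{Bol} and orthogonalize the queries, as in \cite{SER,MW}.

The closest work is on spin glasses. Building a solution from small orthogonal increments is due to Subag \cite{Sub} and Montanari \cite{Mon}. El Alaoui, Montanari and Sellke \cite{EMS} expressed the value of incremental message passing on the cube as a scalar control problem, and \eqref{eq:V} is an analogue of it for arbitrary sets. Huang and Sellke introduced the branching overlap gap property and proved matching bounds for Lipschitz algorithms on the sphere, the cube and products of spheres \cite{HS,HS2}. Projection pursuit, which corresponds to a sphere $K$ and a permutation-invariant $C$, is studied in \cite{MZ,HSS}. These results rely on coordinate or rotational structure, and the hardness results restrict the sensitivity of the algorithm. Theorem~\ref{thm:main} needs no such structure, allows discontinuous algorithms, and permits a number of iterations almost linear in $m$ when $K$ is a sphere. Theorem~\ref{thm:stable} takes the tree of correlated inputs from \cite{HS} and removes the structural assumptions.

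For the largest submatrix problem, the optimum is studied in \cite{BDN}. The constant $4/3$ in Proposition~\ref{prop:sub} is that of the greedy procedure of Gamarnik and Li \cite{GL}, which is optimal among online algorithms \cite{BGG}. Formulas for free energies and global optima of product models, such as those in \cite{Mou,CHI}, answer a different question and are not used here.

\subsection{Outline}

Section~\ref{s:form} defines the algorithms and the threshold. Section~\ref{s:scheme} presents the incremental scheme and proves its optimality. Section~\ref{s:tool} develops a Gaussian comparison inequality and applies it to stable algorithms. Section~\ref{s:spca} treats sparse problems, and Section~\ref{s:end} concludes.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $[n]=\{1,\dots,n\}$. The letter $c$ denotes positive absolute constants that may change from line to line, and subscripts show any further dependence. The Gaussian width of $C$ is $w(C)=\E\max_{x\in C}\ip{g}{x}$, with $g$ standard Gaussian, and $w=w(C)+w(K)$. We use four standard facts \cite{Led,Tal,Ver}.
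\begin{itemize}
\item[(F1)] (Chevet.) The expected optimum of (P) is at most $w$. In particular, $\E\max_{x\in C}\|Gx\|\le w(C)+\sqrt r$ for a standard Gaussian matrix $G$ with $r$ rows.
\item[(F2)] (Concentration.) If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\log\E e^{t(F-\E F)}\le t^2/2$. Hence $\E[F\,|\,\mathcal E]\le\E F+\sqrt{2\log(1/\Prob(\mathcal E))}$ for every event $\mathcal E$.
\item[(F3)] (Sudakov.) $C$ has an $\eps$-net with at most $\exp(c\,w(C)^2/\eps^2)$ points.
\item[(F4)] (Talagrand.) A law with relative entropy $I$ with respect to the standard Gaussian law can be coupled to it with mean squared distance at most $2I$.
\end{itemize}

\section{Problem Formulations}\label{s:form}

\subsection{Two Classes of Algorithms}

From now on, $B$ has independent $N(0,1)$ entries.

\begin{definition}
A \emph{$T$-product algorithm} computes at most $T$ products $Bv$ or $B^Tu$ and returns $(x,z)\in C\times K$. Each query, and the output, is an arbitrary measurable function of the earlier answers and of private randomness. We write $\Val_T$ for the supremum of $\E\ip{z}{Bx}$ over such algorithms.
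\end{definition}

This class contains ConGradU and its variants, together with restarts, parameter tuning and initialization by the Lanczos method, provided all products are counted. When $K$ is the sphere, one more product turns an output $x$ into a pair of value $\|Bx\|$.

\begin{definition}
A measurable map $B\mapsto(x(B),z(B))\in C\times K$ is \emph{$\delta$-stable} if, for every $\rho\in[0,1]$, both $\ip{x(B)}{x(B')}$ and $\ip{z(B)}{z(B')}$ have variance at most $\delta^2$. Here $B'=\rho B+\sqrt{1-\rho^2}B''$, with $B''$ an independent copy of $B$.
\end{definition}

This is a weak form of the overlap concentration of \cite{HS}. By the Gaussian Poincar\'e inequality, an output within $L^2$ distance $\delta$ of a $\delta$-Lipschitz function of $B$ (in Frobenius norm) is $c\delta$-stable.

\subsection{A Linear Model with Commitment}

A \emph{schedule} is a nondecreasing right-continuous map $\sigma:[0,1]\to[0,1]$ with $\sigma(1)=1$. Its inverse $\sigma^*(s)=\mathrm{Leb}\{t\in[0,1]:\sigma(t)\le s\}$ is again a schedule.

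\begin{definition}
A \emph{policy} for $C$ consists of a filtration $(\mathcal F_t)_{t\in[0,1]}$, an $(\mathcal F_t)$-Brownian motion $W$ in $\R^n$, and adapted \emph{forecasts} $y_t\in\R^n$ with $X:=y_1\in C$. Its value is $\E\ip{X}{W_1}$. The policy \emph{obeys $\sigma$ with slack $\eps$} if
\[
\|X-y_t\|^2\le1-\sigma(t)+\eps\quad\text{almost surely, for each }t.
\]
We let $w_\sigma(C)$ be the supremum of the values of policies that obey $\sigma$ with slack $0$, and define $V$ by \eqref{eq:V}.
\end{definition}

Taking $\sigma=1$ or $\sigma=0$ on $[0,1)$ shows that $w/2\le V\le w$.

Policies will be specified in discrete time. Let $h_j$ be $\mathcal G_j$-measurable, standard Gaussian and independent of $\mathcal G_{j-1}$, for a filtration $\mathcal G_0\subset\dots\subset\mathcal G_r$. Let $X$ be $\mathcal G_r$-measurable, and let $b_j$ be numbers with $t_j:=\sum_{l\le j}b_l^2\le1$. Put $W_{t_j}=\sum_{l\le j}b_lh_l$, interpolate by independent Brownian bridges, and continue independently after $t_r$. Revealing $\mathcal G_j$ at time $t_j$ gives a policy of value $\E\sum_jb_j\ip{X}{h_j}$. It may use any $\mathcal G_j$-measurable forecast on $[t_j,t_{j+1})$, and $X$ itself on $[t_r,1]$.

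\begin{lemma}\label{lem:slack}
If policies for $C$ and $K$ obey $\sigma$ and $\sigma^*$ with slack $\eps<1$, then their values sum to at most $V+\sqrt\eps\,w$.
\end{lemma}

\begin{proof}
Let $\tilde\sigma(t)=(\sigma(t+\eps)-\eps)_+$ for $t<1-\eps$, and $\tilde\sigma(t)=1$ otherwise. Then $\tilde\sigma^*(s)=(\sigma^*(s+\eps)-\eps)_+$ for $s<1-\eps$. Continue $W$ independently after time $1$ and use the Brownian motion $W_{t+\eps}-W_\eps$. For $t<1-\eps$, forecast $y_{t+\eps}$ if $\tilde\sigma(t)>0$ and $0$ otherwise. Afterwards forecast $X$. This policy obeys $\tilde\sigma$ with slack $0$ and loses $\E\ip{X}{W_\eps}\le\sqrt\eps\,w(C)$. The same construction works for $K$ and $\tilde\sigma^*$.
\end{proof}

\section{The Incremental Scheme}\label{s:scheme}

\subsection{Background}

An algorithm may append simulated Gaussian rows and columns to $B$, and zeros to the points of $C$ and $K$. This changes neither the objective nor the number of products, so spare dimensions are always available.

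Suppose the right queries $v_j$ are orthonormal, the left queries $u_i$ are orthonormal, and the order of the two kinds is fixed in advance. The \emph{innovation} $g_j$ of the product $Bv_j$ is obtained by replacing its components along the previously queried $u_i$ with fresh $N(0,1)$ variables. The innovation $h_i$ of $B^Tu_i$ is defined symmetrically. The replaced components are known from earlier answers, so the innovations determine the answers.

\begin{lemma}\label{lem:reveal}
Each innovation is standard Gaussian and independent of all that precedes it. For any $x,z$, with $a_j=\ip{x}{v_j}$ and $b_i=\ip{z}{u_i}$,
\begin{equation}\label{eq:dec}
\ip{z}{Bx}=\sum_ja_j\ip{z}{g_j}+\sum_ib_i\ip{x}{h_i}-b^T\Gamma a+\ip{z}{\Pi B\Pi'x}.
\end{equation}
Here $\Gamma$ has independent $N(0,1)$ entries, and $\Pi,\Pi'$ project onto the orthogonal complements of the left and right queries. Given the history of the algorithm, $\Pi B\Pi'$ has mean zero.
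\end{lemma}

\begin{proof}
Let $\Pi,\Pi'$ denote the current projections. We show by induction that, given the history, $\Pi B\Pi'$ has the law of $\Pi G\Pi'$ with $G$ a fresh Gaussian matrix. A new right query satisfies $v=\Pi'v$, and
\[
\Pi B\Pi'=(\Pi Bv)v^T+\Pi B(\Pi'-vv^T).
\]
The two terms are conditionally independent, and $\Pi Bv=\Pi g$ is standard Gaussian in the range of $\Pi$. Left queries are symmetric. This proves the induction step and the first claim.

Summing these decompositions gives \eqref{eq:dec}, with $\Gamma_{ij}=\ip{u_i}{g_j}$ if $u_i$ precedes $v_j$, and $\Gamma_{ij}=\ip{v_j}{h_i}$ otherwise. These are coordinates of fresh Gaussian vectors along orthonormal vectors chosen earlier, so they are independent $N(0,1)$.
\end{proof}

If $a$ and $b$ were deterministic, the two sums in \eqref{eq:dec} would be the payoffs of two policies. We will make them deterministic by conditioning. The next lemma repairs the effect of this on the innovations.

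\begin{lemma}\label{lem:gauss}
Let $\mathcal G_0\subset\dots\subset\mathcal G_r$ be generated by random vectors, and let $h_j$ be $\mathcal G_j$-measurable. Suppose that
\[
\sum_j\E\,\mathrm{KL}\big(\mathrm{law}(h_j\,|\,\mathcal G_{j-1})\,\|\,N(0,\mathrm{Id})\big)\le I .
\]
After adding independent randomness to the filtration, there are adapted standard Gaussian vectors $\tilde h_j$, each independent of the preceding $\sigma$-field, with $\E\sum_j\|h_j-\tilde h_j\|^2\le2I$.

If each $h_j$ is standard Gaussian and independent of $\mathcal G_{j-1}$ under $\Prob$, then the hypothesis holds under $\Prob(\cdot\,|\,\mathcal E)$ with $I=\log(1/\Prob(\mathcal E))$.
\end{lemma}

\begin{proof}
Given $\mathcal G_{j-1}$ and $h_j$, sample $\tilde h_j$ from the coupling in (F4), using a fresh uniform variable. Earlier uniform variables do not affect the conditional law of $h_j$, so $\tilde h_j$ is conditionally standard Gaussian. The second claim follows from the chain rule for relative entropy and the identity $\mathrm{KL}(\Prob(\cdot\,|\,\mathcal E)\,\|\,\Prob)=\log(1/\Prob(\mathcal E))$.
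\end{proof}

\subsection{The Scheme and Its Optimality}

A \emph{rule} of length $r$ for $C$ is a random sequence $(h_1,e_1,\dots,h_r,e_r,X)$. Each $h_i$ is standard Gaussian and independent of the earlier terms, the $e_i$ are orthonormal, and $X\in C$. A rule for $K$ is written $(g_1,e'_1,\dots,g_r,e'_r,Z)$. To \emph{draw} a term means to sample it from its conditional law given the earlier terms of the same rule.

Algorithm~\ref{alg} runs two rules together. The directions chosen by each rule are multiplied by $B$ or $B^T$, and the innovations become the Gaussian inputs of the other rule. The vectors $u_i$ and $v_j$ are specified in the proof below.

\begin{algorithm}[h]
\caption{{\bf The incremental scheme}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a schedule $\sigma$ and rules of length $r$ for $C$ and $K$
\STATE draw $h_1,e_1,g_1,e'_1$ and set $i\leftarrow1$, $j\leftarrow1$
\WHILE{$(i,j)\ne(r,r)$}
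\IF{$j<r$ and $\sigma(i/r)\ge j/r$}
\STATE form $v_j$ from $e_1,\dots,e_i$; let $g_{j+1}$ be the innovation of $Bv_j$; draw $e'_{j+1}$; $j\leftarrow j+1$
\ELSE
\STATE form $u_i$ from $e'_1,\dots,e'_j$; let $h_{i+1}$ be the innovation of $B^Tu_i$; draw $e_{i+1}$; $i\leftarrow i+1$
\ENDIF
\ENDWHILE
\STATE draw and return $(X,Z)$
\end{algorithmic}
\end{algorithm}

In the second branch, either $j=r$ or $\sigma(i/r)<j/r$. In both cases $i<r$ and $\sigma^*(j/r)\ge i/r$. The two branches therefore have symmetric guarantees, and the scheme stops after $2(r-1)$ products.

\begin{theorem}\label{thm:main}
Let $\psi(T)=\sqrt{T\log(2+w^2/T)}$. There is an absolute constant $c$ such that, for all nonempty compact sets $C,K$ of unit vectors and all $T\ge1$, the following hold.\\
(a) For a suitable schedule and rules, Algorithm~\ref{alg} uses at most $T$ products and
\[
\E\ip{Z}{BX}\ge V-cw/\sqrt T-c\,\psi(T).
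\]
(b) $\Val_T\le V+c\,\psi(T)$. Moreover, every $T$-product algorithm satisfies
\[
\Prob\big(\ip{z}{Bx}\ge V+c\,\psi(T)+\tau\big)\le e^{-\tau^2/c}\qquad\text{for all }\tau\ge0.
\]
\end{theorem}

\begin{proof}
(a) Let $r=\lfloor T/2\rfloor+1$ and $\eps=\min\{1,\sqrt r/w\}$. Choose $\sigma$ and policies obeying $\sigma$ and $\sigma^*$ with slack $0$ whose values sum to at least $V-1$. Append $2r$ spare coordinates on each side, and extend the Brownian motions independently to them. We describe the construction for $C$. That for $K$ is the same.

\emph{The rule.} Let $h_i=\sqrt r(W_{i/r}-W_{(i-1)/r})$. By the Gram--Schmidt process, choose adapted orthonormal vectors $e_i$, supported on the first $n+r$ coordinates, with $y_{i/r}\in\mathrm{span}(e_1,\dots,e_i)$. Then $\alpha=(\ip{X}{e_i})_{i\le r}$ is a unit vector, and the commitment gives
\begin{equation}\label{eq:mass}
\sum_{l\le i}\alpha_l^2\ge\sigma(i/r),\qquad i\in[r].
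\end{equation}
Partition the unit vectors satisfying \eqref{eq:mass} into at most $(c/\eps)^r$ cells of diameter at most $\eps$. By Jensen's inequality, for some cell the event $\mathcal E$ that $\alpha$ lies in it satisfies
\[
\E[\ip{X}{W_1}\,|\,\mathcal E]-\sqrt{2\log(1/\Prob(\mathcal E))}\ \ge\ \E\ip{X}{W_1}-\sqrt{2r\log(c/\eps)} .
\]
Condition on $\mathcal E$, apply Lemma~\ref{lem:gauss}, and rename $\tilde h_i$ as $h_i$. We obtain a rule for which $r^{-1/2}\sum_i\E\ip{X}{h_i}$ is at least the right-hand side above. In addition, $\|\alpha-\bar\alpha\|\le\eps$ for a fixed unit vector $\bar\alpha$ satisfying \eqref{eq:mass}.

\emph{The queries.} Let $i(j)$ be the value of $i$ when $v_j$ is formed. It is deterministic and nondecreasing in $j$. Let $E_j=\R^{i(j)}\times\{0\}^{r-i(j)}\times\R^r$. We choose deterministic orthonormal vectors $\omega_j\in E_j$ with $\ip{\omega_j}{(\bar\alpha,0)}=r^{-1/2}$, by induction on $j$. The projection of $(\bar\alpha,0)$ onto $E_j\cap\{\omega_1,\dots,\omega_{j-1}\}^\perp$ has squared norm at least $\sigma(i(j)/r)-(j-1)/r\ge1/r$. This subspace has dimension at least two, so a suitable $\omega_j$ exists.

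Let $f_1,\dots,f_r$ be the last $r$ coordinate vectors, and set
\[
v_j=\sum_{l\le r}(\omega_{j,l}\,e_l+\omega_{j,r+l}\,f_l).
\]
The $v_j$ are orthonormal and are available when needed. The vector $(\ip{X}{v_j}-r^{-1/2})_{j<r}$ has norm at most $\eps$.

\emph{The value.} By Lemma~\ref{lem:reveal}, each rule has its prescribed law inside the algorithm. Take expectations in \eqref{eq:dec} and use (F1):
\[
\E\ip{Z}{BX}\ge r^{-1/2}\sum_{i=2}^r\E\big[\ip{Z}{g_i}+\ip{X}{h_i}\big]-\eps(w+2\sqrt r)-2\sqrt r .
\]
The omitted term $i=1$ is at most $w/\sqrt r$. This proves (a).

\smallskip
(b) Let $r=T+1$ and $\eps=\min\{1,\sqrt r/w\}$. Insert dummy queries, orthogonalize, and query $x$ and $z$ at the end. We may then assume that the queries are $v_1,u_1,\dots,v_r,u_r$, in this order, that $a$ and $b$ in \eqref{eq:dec} are unit vectors, and that the last term of \eqref{eq:dec} vanishes.

Round the entries of $a$ and $b$ toward zero to multiples of $\eps/\sqrt r$, obtaining $\hat a$ and $\hat b$. By a volume bound, $(\hat a,\hat b)$ takes at most $(c/\eps)^{2r}$ values. Put
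\[
L=\sum_j\hat a_j\ip{z}{g_j}+\sum_j\hat b_j\ip{x}{h_j}.
\]
Then
\begin{equation}\label{eq:round}
\ip{z}{Bx}\le L+\eps\max_{z'\in K}\|(\ip{z'}{g_j})_j\|+\eps\max_{x'\in C}\|(\ip{x'}{h_j})_j\|+\|\Gamma\| .
\end{equation}

Let $\mathcal E$ be any event of probability $\pi>0$, and partition it according to the value of $(\hat a,\hat b)$. Condition on one part $\mathcal E'$, and apply Lemma~\ref{lem:gauss} to $g_1,h_1,\dots,g_r,h_r$ and the history of the algorithm. The numbers $s_j=\sum_{l\le j}\hat a_l^2$ and $t_j=\sum_{l\le j}\hat b_l^2$ are now deterministic. Let $\sigma=s_j$ on $[t_{j-1},t_j)$ and $\sigma=1$ on $[t_r,1]$. Then $\sigma^*=t_{j-1}$ on $[s_{j-1},s_j)$.

Before $\tilde h_j$ is revealed, the forecast $\sum_{l\le j}\hat a_lv_l$ is known. Since $a_l\hat a_l\ge\hat a_l^2$, its squared distance to $x$ is at most $1-s_j$. Likewise, before $\tilde g_j$ is revealed, $\sum_{l<j}\hat b_lu_l$ is known and has squared distance at most $1-t_{j-1}$ to $z$. Hence the increments $\hat b_j\tilde h_j$ and $\hat a_j\tilde g_j$ define policies for $C$ and $K$ that obey $\sigma$ and $\sigma^*$ with slack $0$. Their values sum to at most $V$. By the Cauchy--Schwarz inequality,
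\[
\E[L\,|\,\mathcal E']\le V+2\sqrt{\log(1/\Prob(\mathcal E'))}.
\]
Averaging over the parts with Jensen's inequality gives
\[
\E[L\,|\,\mathcal E]\le V+2\sqrt{\log(1/\pi)+2r\log(c/\eps)}.
\]
The other terms of \eqref{eq:round} are bounded by (F1) and (F2). Therefore
\[
\E[\ip{z}{Bx}\,|\,\mathcal E]\le V+c\,\psi(T)+c\sqrt{\log(1/\pi)} .
\]
Take $\mathcal E$ to be the whole space for the first claim, and the stated event for the second.
\end{proof}

\begin{remark}
Fix $\eps>0$ and let $w$ be large. Then $O(\eps^{-2})$ products reach $V-\eps w$, whereas $V+\eps w$ needs at least $c_\eps w^2$ products. For PCA we have $w^2\ge cm$, and $m$ left products reveal all of $B$. So, to leading order, a value is reachable either with a bounded number of products or only with a constant fraction of the products needed to read the whole matrix.
\end{remark}

\section{A Toolbox for Stable Algorithms}\label{s:tool}

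A stable algorithm, run on correlated inputs, produces many good solutions with a prescribed Gram matrix. We therefore need Chevet's inequality for tuples of vectors. Its usual proof fails because the matrix of inner products between two tuples need not be symmetric. We deal with this by choosing the smooth approximation of the maximum carefully.

The function used is the recursion behind the Parisi formula \cite{Pan}, and its covariance estimate is in the spirit of stochastic localization \cite{Eld}. Related comparisons appear in \cite{Mou2,MG}. We give a direct proof with an error that depends only on the width.

\begin{lemma}\label{lem:smooth}
Let $\Sigma$ be a finite set of unit vectors with Gaussian width $\omega$. There is a smooth function $\Phi:\R^\Sigma\to\R$, with bounded derivatives, such that
\[
\max_{\phi\in\Sigma}f_\phi\le\Phi(f)\le\max_{\phi\in\Sigma}f_\phi+c(1+\omega)^{4/5}.
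\]
Moreover, for each $f$ there are finitely many random probability vectors $\pi_l$ on $\Sigma$ with
\[
\nabla^2\Phi(f)=\sum_l\E[\mathrm{diag}(\pi_l)-\pi_l\pi_l^T],\qquad\sum_l\E\|S_l\|\le c(1+\omega)^{4/5},
\]
where $S_l$ is the covariance matrix of a point $\phi\in\Sigma$ drawn from $\pi_l$.
\end{lemma}

\begin{proof}
Fix an integer $\beta\ge\max\{2,\log|\Sigma|\}$. Let $\eta=(1+\omega)^{-2/5}$, $v_0=\eta$, and $v_j=\eta j^{-3/2}$ for $j\ge1$. For a vector $g$ write $\hat g=(\ip{g}{\phi})_{\phi\in\Sigma}$. With $g$ standard Gaussian, define
\[
\Phi_\beta(f)=\frac1\beta\log\sum_\phi e^{\beta f_\phi},\qquad
\Phi_j(f)=\frac1j\log\E e^{j\Phi_{j+1}(f+\sqrt{v_j}\hat g)}-\frac{jv_j}2\quad(1\le j<\beta),
\]
and $\Phi(f)=\Phi_0(f)=\E\Phi_1(f+\sqrt{v_0}\hat g)$. By induction, each $\nabla\Phi_j$ is a probability vector and $\Phi_j(f)\ge\max f$. By (F2), $\Phi_j(f)\le\E\Phi_{j+1}(f+\sqrt{v_j}\hat g)$. Hence $\Phi(f)\le\max f+1+\omega(\sum_jv_j)^{1/2}$, which proves the first claim.

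Define a Markov chain by $f_0=f$ and $f_{j+1}=f_j+\sqrt{v_j}\hat g_j$. Here $g_j$ has density proportional to $\exp(j\Phi_{j+1}(f_j+\sqrt{v_j}\hat g))$ with respect to the Gaussian law. Let $\E_j$ and $\Cov_j$ be conditional on $f_j$. Put $\pi_j=\nabla\Phi_j(f_j)$ and $D_j=\mathrm{diag}(\pi_j)-\pi_j\pi_j^T$. Differentiating the recursion shows that $(\pi_j)$ is a martingale and that
\[
\nabla^2\Phi_j(f_j)=\E_j\nabla^2\Phi_{j+1}(f_{j+1})+j\,\Cov_j(\pi_{j+1}).
\]
Since $D_j=\E_jD_{j+1}+\Cov_j(\pi_{j+1})$, backward induction gives $\nabla^2\Phi_j(f_j)=jD_j+\sum_{l>j}\E_jD_l$. At $j=0$ this is the stated form of the Hessian.

Let $\mu_j$ be the mean of $\phi$ under $\pi_j$, and put
\[
M_j=jS_j+\sum_{l>j}\E_jS_l,\qquad d_j=\E_j\|\mu_{j+1}-\mu_j\|^2 .
\]
Integration by parts gives $\E_j[g_jF]=\E_j\nabla F+j\sqrt{v_j}\,\E_j[\mu_{j+1}F]$ for $F=F(g_j)$. Applying this to $1$ and to the coordinates of $\mu_{j+1}$ and $g_j$ yields
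\[
\Cov_j(g_j,\mu_{j+1})=\sqrt{v_j}M_j,\qquad\Cov_j(g_j)=\mathrm{Id}+jv_jM_j .
\]
The Cauchy--Schwarz inequality along a top eigenvector of $M_j$ gives $v_j\|M_j\|^2\le(1+jv_j\|M_j\|)d_j$. Thus, for $1\le j<\beta$,
\[
\|S_j\|\le\|M_j\|/j\le d_j+\sqrt{d_j/(j^2v_j)} .
\]
We have $\sum_j\E d_j\le1$ and $\E\,\mathrm{tr}S_l=1-\E\|\mu_l\|^2\ge\sum_{j\ge l}\E d_j$. Therefore
\[
\sum_jj\,\E d_j\le\mathrm{tr}M_0=\eta^{-1/2}\E\ip{g_0}{\mu_1}\le\eta^{-1/2}\omega .
\]
Using $\|S_\beta\|\le1$ and Cauchy--Schwarz once more,
\[
\sum_l\E\|S_l\|\le2+\eta^{-1/2}\sum_{j\ge1}(j\,\E d_j)^{1/2}j^{-3/4}\le2+c\,\eta^{-3/4}\omega^{1/2}\le c(1+\omega)^{4/5}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:comp}
Let $R,P,Q$ be $N\times N$ correlation matrices and $\kappa\in(0,1]$. Let $\mathcal X\subset C^N$ and $\mathcal Z\subset K^N$ be the sets of tuples whose Gram matrices are within $\kappa$ of $P$ and of $Q$ in operator norm, and assume both are nonempty. Let $(B^u)_{u\le N}$, $(h^u)_{u\le N}$ and $(g^u)_{u\le N}$ be centered Gaussian families in $\R^{m\times n}$, $\R^n$ and $\R^m$. Assume that distinct coordinates are independent, and that the covariance of each coordinate in the index $u$ is $R$, $R\circ Q$ and $R\circ P$, respectively. Then
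\begin{multline*}
\E\max_{\mathcal X\times\mathcal Z}\frac1N\sum_u\ip{z_u}{B^ux_u}\\
\le\E\max_{\mathcal X}\frac1N\sum_u\ip{x_u}{h^u}+\E\max_{\mathcal Z}\frac1N\sum_u\ip{z_u}{g^u}+c\sqrt\kappa\,w+c_N(1+w)^{4/5}.
\end{multline*}
\end{proposition}

\begin{proof}
Append to $x_u$ the $u$th column of $(P+\kappa\,\mathrm{Id}-\mathrm{Gram}(x))^{1/2}$, which has norm $\sqrt\kappa$, and treat $z_u$ in the same way. Replace $P,Q$ by $P+\kappa\,\mathrm{Id}$ and $Q+\kappa\,\mathrm{Id}$, and extend the Gaussian families to the new coordinates. This adds independent noise of variance $\kappa$ to $h^u$ and $g^u$. By (F1), each expected maximum changes by at most $c\sqrt\kappa\,w+c_N$.

We may therefore assume that the Gram matrices equal $P$ and $Q$ exactly. By approximation, we may restrict to a finite set $\Sigma$ of pairs $\phi=(x,z)$. As concatenated vectors, they all have the same norm. After normalization their width is at most $c_N(1+w)$. Let $\Phi$ be given by Lemma~\ref{lem:smooth}.

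Let $G_\phi=\sum_u\ip{z_u}{B^ux_u}$ and $G'_\phi=\sum_u(\ip{x_u}{h^u}+\ip{z_u}{g^u})$, with the three families independent. For two pairs $\phi,\phi'$ put $X_{uv}=\ip{x_u}{x'_v}$ and $Z_{uv}=\ip{z_u}{z'_v}$. Up to an additive constant, the covariance of $G$ minus that of $G'$ is
\[
\Theta(\phi,\phi')=\sum_{u,v}R_{uv}(P-X)_{uv}(Q-Z)_{uv},
\]
and $\Theta(\phi,\phi)=0$. Gaussian interpolation gives
\[
\frac d{dt}\E\,\Phi(\sqrt t\,G+\sqrt{1-t}\,G')=-\frac12\sum_l\E\,\Theta(\phi_l,\phi_l'),
\]
where $\phi_l,\phi'_l$ are independent samples from $\pi_l$.

Split $P-X$ and $Q-Z$ into symmetric and antisymmetric parts. The mixed terms in $\Theta$ vanish because $R$ is symmetric. The symmetric parts are $\frac12\mathrm{Gram}(x-x')$ and $\frac12\mathrm{Gram}(z-z')$, so their contribution is nonnegative by the Schur product theorem.

Each entry of an antisymmetric part equals $\ip{\phi}{J\phi'}$ in the normalized vectors, for an antisymmetric $J$ with $\|J\|\le c_N$. If $\mu$ is the mean under $\pi_l$, then $\ip{\mu}{J\mu}=0$ and
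\[
\ip{\phi}{J\phi'}=\ip{\phi-\mu}{J\phi'}+\ip{\mu}{J(\phi'-\mu)} .
\]
This has second moment at most $4\|J\|^2\|S_l\|$. The derivative above is therefore at most $c_N\sum_l\E\|S_l\|\le c_N(1+w)^{4/5}$. Integrate over $t\in[0,1]$ and compare $\Phi$ with the maximum.
\end{proof}

\begin{theorem}\label{thm:stable}
For every $\eps>0$ there are $\delta>0$ and $c_\eps$, depending only on $\eps$, such that for all nonempty compact sets $C,K$ of unit vectors, every $\delta$-stable algorithm satisfies
\[
\E\ip{z(B)}{Bx(B)}\le V+\eps w+c_\eps .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound $V+c\sqrt\eps\,w+c_\eps$ for small $\eps$. Let $r=\lceil1/\eps\rceil$. An integer $M\ge r$, and then $\delta$, will be chosen depending only on $\eps$.

\emph{A tree of inputs.} Let $p(\rho)=\E\ip{x(B)}{x(B')}$ and $q(\rho)=\E\ip{z(B)}{z(B')}$ for inputs of correlation $\rho$. By the Hermite expansion, these functions are nonnegative, continuous and nondecreasing, and equal $1$ at $\rho=1$. Choose $0=\rho_0<\dots<\rho_r=1$ so that $\rho+p(\rho)+q(\rho)$ grows by at most $3/r$ at each step. Write $p_j=p(\rho_j)$ and $q_j=q(\rho_j)$.

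Consider the $M$-ary tree of depth $r$, with $N=M^r$ leaves. Let $u|j$ be the ancestor of $u$ at depth $j$, and $u\wedge v$ the depth of the last common ancestor of $u$ and $v$. Apply Proposition~\ref{prop:comp} with $\kappa=\eps$ and
\[
R=(\rho_{u\wedge v}),\qquad P=(p_{u\wedge v}),\qquad Q=(q_{u\wedge v}).
\]
By Chebyshev's inequality, the outputs on the inputs $B^u$ lie in $\mathcal X\times\mathcal Z$ except with probability at most $2N^2\delta^2/\eps^2$. Choose $\delta$ so that this is at most $\eps$. The average value of these outputs has mean $\E\ip{z(B)}{Bx(B)}$. By (F1) and (F2), $\max_{C\times K}|\ip{z}{B^ux}|$ has $L^2$ norm at most $c(1+w)$, so the exceptional event costs at most $c\sqrt\eps(1+w)$. Since $c_N(1+w)^{4/5}\le\eps w+c_\eps$, it remains to bound the two linear maxima in Proposition~\ref{prop:comp} by $V+c\sqrt\eps\,w$.

\emph{Forecasts.} Put $t_j=\rho_jq_j$ and $s_j=\rho_jp_j$. Both sequences increase from $0$ to $1$ in steps of at most $3/r$. Write $h^u=\sum_j\sqrt{t_j-t_{j-1}}\,h_{u|j}$, with independent standard Gaussian vectors at the nodes. Let $(x_u)\in\mathcal X$ attain the first linear maximum.

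For a node $\nu$ of depth $j<r$, take one fixed leaf below each of its first $r$ children. Round the corresponding points $x_u$ to the $\eps$-net of (F3), and let $y_\nu$ be their average. The Gram condition gives, for every leaf $u$ below $\nu$,
\[
\|x_u-y_\nu\|^2\le1-p_j+1/r+c\eps .
\]

\emph{A policy.} The forecasts depend on future increments, but carry little information about any one of them. The list $Y_\nu$ of forecasts on the path from the root to $\nu$ has entropy at most $I_0=cr^2w^2/\eps^2$. The increments at the $M$ children of $\nu$ are independent of each other and of the increments on that path. Given the latter, their mutual informations with $Y_\nu$ therefore sum to at most $I_0$.

Let $U$ be an independent uniform leaf. Let $\mathcal G_j$ be generated by $U|j$ and by the increments and forecasts on the path to $U|j$, and include $X=x_U$ in $\mathcal G_r$. By convexity of relative entropy, Lemma~\ref{lem:gauss} applies to $(h_{U|j})_j$ with $I=rI_0/M$. Choose $M$ so that $\sqrt{2I}\le\eps w$. We obtain a policy for $C$ whose value is within $\eps w$ of the first linear maximum, with squared forecast error at most $1-p_j+c\eps$ on $[t_j,t_{j+1})$. In the same way we obtain a policy for $K$ with error at most $1-q_j+c\eps$ on $[s_j,s_{j+1})$.

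Let $\sigma=s_j$ on $[t_j,t_{j+1})$ and $\sigma(1)=1$. Then $\sigma\le p_j$ on $[t_j,t_{j+1})$, and $\sigma^*=t_{j+1}\le q_j+3/r$ on $[s_j,s_{j+1})$. The two policies obey $\sigma$ and $\sigma^*$ with slack $c\eps$, and Lemma~\ref{lem:slack} completes the proof.
\end{proof}

By Theorems~\ref{thm:main}(a) and~\ref{thm:stable}, a bounded number of products matches, to leading order, any sufficiently stable algorithm.

\section{Sparse Approximations via Incremental Schemes}\label{s:spca}

Let $C_k$ be the set of unit vectors in $\R^n$ with at most $k$ nonzero entries. Let $H_k(d)$ be obtained from $d$ by keeping the $k$ entries of largest magnitude and normalizing. This is the maximizer of $\ip{d}{x}$ over $C_k$. For $A=B^TB$, the ConGradU iteration of \cite{LT} is
\[
x^{j+1}=H_k(Ax^j),\qquad x^0=H_k(\text{principal eigenvector of }A).
\]

\subsection{Very Sparse PCA}

We compare ConGradU with a scheme that adds the maximizer of the linearization to the current point instead of replacing that point. Fix disjoint blocks $I_1,\dots,I_r\subset[n]$ of size $\lfloor n/r\rfloor$, and integers $k_j$ with $\sum_jk_j\le k$. Let $d^1$ be the first row of $B$, let $x^0=0$, and iterate
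\begin{equation}\label{eq:inc}
x^j=x^{j-1}+r^{-1/2}H_{k_j}(d^j|_{I_j}),\qquad d^{j+1}=Ax^j .
\end{equation}
The output $x^r\in C_k$ costs $2r-1$ products and $O(rmn)$ operations. The scheme is a block form of the greedy methods of \cite{dBE,GL}. What matters is the choice of the $k_j$.

\begin{theorem}\label{thm:spca}
Let $k\to\infty$, $k/n\to0$ and $2k\log(n/k)/m\to\theta\in(0,\infty)$. Let $\lambda>1$ solve $\lambda-1-\log\lambda=\theta$. The following limits hold in probability.\\
(a) $\max_{x\in C_k}x^TAx/m\to\lambda$.\\
(b) For every $\lambda'\in(1,\lambda)$ there are a fixed $r$ and integers $k_j$ for which \eqref{eq:inc} gives $(x^r)^TAx^r/m\to\lambda'$.\\
(c) If also $\log k=o(\log n)$, then with probability tending to one ConGradU never changes its support, and $\sup_j(x^j)^TAx^j/m\to1+\theta$. It thus attains the fraction $1-(\log\lambda)/\lambda$ of the optimum. This fraction is smallest at $\lambda=e$, where it equals $1-1/e$.
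\end{theorem}

\begin{proof}
(b) Let $Y_j=j/r+(\lambda'-1)(j/r)^2$ and $\theta_j=r(\sqrt{Y_j-1/r}-\sqrt{Y_{j-1}})^2$. Then $0<\theta_j\le(\lambda'-1)/r$, and by dominated convergence
\[
\lim_{r\to\infty}\sum_j\theta_j=\int_0^1\frac{(\lambda'-1)^2s}{1+(\lambda'-1)s}\,ds=\lambda'-1-\log\lambda'<\theta .
\]
Fix $r$ with $\sum_j\theta_j\le\theta$, and set $k_j=\lfloor k\theta_j/\theta\rfloor$.

Let $z$ be the direction of $Bx^{j-1}$, or the first coordinate vector if $j=1$. It is independent of the columns in $I_j$. For $v=H_{k_j}(d^j|_{I_j})$, the number $\ip{z}{Bv}^2$ is the sum of the $k_j$ largest squares among $\lfloor n/r\rfloor$ independent $N(0,1)$ variables. It equals $(1+o(1))2k_j\log(n/k)=(\theta_j+o(1))m$. The component of $Bv$ orthogonal to $z$ is standard Gaussian in $z^\perp$. By induction,
\[
\|Bx^j\|^2/m\to\big(\sqrt{Y_{j-1}}+\sqrt{\theta_j/r}\big)^2+1/r=Y_j ,
\]
and $Y_r=\lambda'$.

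\smallskip
(a) The lower bound follows from (b). The upper bound is the usual union bound for restricted isometry constants, see \cite{BT}. For fixed $\eps$, take an $\eps$-net of the unit sphere on each support. This gives at most $(en/k)^k(3/\eps)^k=e^{(\theta+o(1))m/2}$ points, and the maximum of $\|Bx\|$ over them is at least $1-\eps$ times the maximum over $C_k$. Each point satisfies $\Prob(\|Bx\|^2\ge tm)\le e^{-m(t-1-\log t)/2}$ for $t>1$. Take $t>\lambda$, and then let $t\to\lambda$ and $\eps\to0$.

\smallskip
(c) All estimates below hold with probability tending to one. Note that $k$ and $m$ are $n^{o(1)}$.

The right singular vectors of $B$ form a uniformly distributed frame, independent of the diagonal matrix $D$ of singular values. We may realize them as the rows of $L^{-1}G$, where $G$ is a standard Gaussian matrix independent of $D$ and $LL^T=GG^T$ is the Cholesky factorization. The principal eigenvector is then proportional to the first row $s$ of $G$, and $A=G^T(L^{-T}D^2L^{-1})G$. The middle factor is $\mathrm{Id}+O(\sqrt{m/n})$, and the columns of $G$ have norm $n^{o(1)}$. Hence $A$ and $\bar A=G^TG$ differ entrywise by at most $n^{-1/2+o(1)}$.

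Let $S$ be the support of $x^0=H_k(s)$. For $i\in S$ we have $|s_i|=(1+o(1))\sqrt{2\log n}$. The principal submatrix is $\bar A_S=s_Ss_S^T+\Xi^T\Xi$, where $\Xi$ is an $(m-1)\times k$ Gaussian matrix independent of $s$. Also $\|\Xi^T\Xi/m-\mathrm{Id}\|=O((\log n)^{-1/2})$. So $\bar A_S$ has top eigenvalue $(1+\theta+o(1))m$, all other eigenvalues are $(1+o(1))m$, and its top eigenvector is within $O((\log n)^{-1/2})$ of $x^0$. The normalized power iterates $\bar x^j$ of $\bar A_S$ from $x^0$ stay within the same order of distance from $x^0$.

Let $J=\lceil\log n\rceil$. Given $s$, the component of $\bar x^j$ orthogonal to $x^0$ has a rotation-invariant law. For $j\le J+1$ its entries are therefore $O(\sqrt{\log(kJ)/(k\log n)})=o(k^{-1/2})$. It follows that
\[
|(\bar A\bar x^j)_i|\ge(1+\theta-o(1))\,m/\sqrt k\qquad(i\in S,\ j\le J).
\]
Given $S$ and the columns $G_S$, each other column is a standard Gaussian vector conditioned on an event of probability at least $1/2$. A union bound gives
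\[
|(\bar A\bar x^j)_i|\le(1+o(1))\sqrt{2\log n}\,\|G_S\bar x^j\|=\big(\sqrt{\theta(1+\theta)}+o(1)\big)m/\sqrt k\qquad(i\notin S,\ j\le J).
\]

The first $J$ power iterates of $A_S$ differ from those of $\bar A_S$ by $n^{-1/2+o(1)}$. By the spectral gap, all later ones are within $n^{-c_\theta}$ of the $J$th. So the two bounds hold for $A$ and every power iterate of $A_S$. Since $\sqrt{\theta(1+\theta)}<1+\theta$, the operator $H_k$ always selects $S$, and ConGradU coincides with the power method for $A_S$. Finally, $1+\theta=\lambda-\log\lambda$.
\end{proof}

The regime of (c) is not reached in the experiments of \cite{LT}, where ConGradU does improve on its starting point.

\subsection{PCA with Proportional Sparsity}

When $k$, $m$ and $n$ are proportional, the threshold reduces to a scalar control problem of the kind found in \cite{EMS,MZ}. Let $\varphi_\kappa(\sigma)$ be the supremum of $\E[XW_1]$ over real-valued policies with
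\[
\E X^2=1,\qquad\Prob(X\ne0)\le\kappa,\qquad\E(X-y_t)^2\le1-\sigma(t)\ \text{ for all }t .
\]

\begin{proposition}
Let $C=C_{\lfloor\kappa n\rfloor}$ with $\kappa\in(0,1]$, let $K$ be the sphere, and let $m/n\to\alpha\in(0,\infty)$. Then
\[
V/\sqrt n\to\sup_\sigma\{\varphi_\kappa(\sigma)+\sqrt\alpha\,\varphi_1(\sigma^*)\}.
\]
This is also the limit of $\Val_T/\sqrt n$ whenever $T\to\infty$ and $T=o(n)$.
\end{proposition}

\begin{proof}
Given a policy for $C$, choose a uniform coordinate at time $0$ and multiply its forecasts by $\sqrt n$. This shows that $w_\sigma(C)\le\sqrt n\,\varphi_\kappa(\sigma)$. The sphere is the case $\kappa=1$.

Conversely, take $n$ independent copies of a scalar policy and divide the forecasts by $\sqrt n$. Update them only at the finitely many times when $\sigma$ first reaches a multiple of $\eps$, and apply $H_{\lfloor\kappa n\rfloor}$ to the final vector. By the law of large numbers, this last step moves the vector by $o(1)$, the value is $(\E[XW_1]+o(1))\sqrt n$, and all commitments hold with slack $2\eps$ on an event of probability $1-o(1)$. Condition on this event using Lemma~\ref{lem:gauss}, and do the same for $K$. Apply Lemma~\ref{lem:slack} and let $\eps\to0$. The last claim follows from Theorem~\ref{thm:main}.
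\end{proof}

\subsection{The Largest Submatrix}

The threshold can lie strictly below the optimum. Let $m=n$ and $C=K=\{k^{-1/2}\mathbf 1_S:|S|=k\}$, so that (P) asks for the $k\times k$ submatrix of largest sum. Put $\ell=\log(n/k)$ and $w_0=\sqrt{2k\ell}$.

\begin{proposition}\label{prop:sub}
As $k/n\to0$, uniformly in $k$, we have $V\le(4/3+o(1))w_0$, while the expected optimum of (P) is at least $(\sqrt2-o(1))w_0$. Hence, if $k=\lfloor\kappa n\rfloor$ with $\kappa>0$ fixed and small enough, reaching $95\%$ of the optimum in expectation requires $\Omega_\kappa(n)$ products.
\end{proposition}

\begin{proof}
Fix $r$ and $\eps\in(0,1)$. Take a policy obeying $\sigma$, with $X=k^{-1/2}\mathbf 1_S$. By projection we may assume $\|y_t\|\le1$. Let $S_j=\{i:y_{j/r}(i)\ge\eps/\sqrt k\}$. Then $S_r=S$, $|S_j|\le k/\eps^2$, and the commitment gives
\[
|S\setminus S_j|\le k(1-\sigma(j/r))/(1-\eps)^2 .
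\]
For $i\in S$ let $\tau_i$ be the first $j/r$ with $i\in S_j$. Then
\[
\sum_{i\in S}W_1(i)\le\sum_{i\in S}\sqrt{2\tau_i\ell}+\sum_{j=1}^r\sum_{i=1}^n\big(W_{j/r}(i)-\sqrt{2\ell j/r}\big)_++\sum_{j=0}^{r-1}\sum_{i\in S_j}|W_1(i)-W_{j/r}(i)| .
\]
The last two sums have means at most $rne^{-\ell}=rk$ and $rk/\eps^2$. Summation by parts gives
\[
\frac1k\sum_{i\in S}\sqrt{\tau_i}\le(1-\eps)^{-2}\Big(\int_0^1\frac{1-\sigma(t)}{2\sqrt t}\,dt+r^{-1/2}\Big).
\]
The integral equals that of $1/(2\sqrt t)$ over $\{(s,t)\in[0,1]^2:s\ge\sigma(t)\}$. The corresponding integral for $\sigma^*$ is that of $1/(2\sqrt s)$ over the complement. Their sum is at most
\[
\int_0^1\!\!\int_0^1\frac{ds\,dt}{2\sqrt{\min\{s,t\}}}=\frac43 .
\]
Letting $\ell\to\infty$, and then $r\to\infty$ and $\eps\to0$, proves the bound on $V$.

For the optimum we use the second moment method, at the level $u=\sqrt2\,w_0$. One submatrix has value at least $u$ with probability $p\ge e^{-u^2/2}/(cu)$. Two submatrices sharing $ak$ rows and $bk$ columns both do so with probability at most
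\[
e^{-u^2/(1+ab)}\le cu^2p^2e^{(a+b)k\ell},
\]
because $4ab/(1+ab)\le a+b$. Two uniform $k$-sets share $i$ elements with probability at most $\binom kie^{-i\ell}$. So the optimum is at least $u$ with probability at least $1/(cu^24^k)$. By (F2), its mean is at least $u-\sqrt{2\log(cu^24^k)}=(1-o(1))u$.

The last claim follows from Theorem~\ref{thm:main}(b), since $(4/3)/\sqrt2<0.95$.
\end{proof}

\section{Concluding Remarks}\label{s:end}

For Gaussian data and arbitrary compact sets of unit vectors, we have shown that the threshold $V$:
\begin{itemize}
\item is reached, to leading order, by one incremental scheme with a bounded number of matrix-vector products;
\item cannot be exceeded, to leading order, with $o(w^2)$ products or by a stable algorithm;
\item agrees with the global optimum for sparse PCA in the regime of Theorem~\ref{thm:spca}, and falls short of it for the largest submatrix problem.
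\end{itemize}

Three questions remain open. The rules in Theorem~\ref{thm:main}(a) come from near-optimal policies, and we do not know for which sets they can be computed with few calls to a linear maximization oracle. We have not determined whether $V$ equals the optimum for PCA with proportional sparsity. Finally, the proofs use the Gaussian law throughout, and do not cover other distributions or data with a planted signal.

\small
\begin{thebibliography}{99}

\bibitem{BT} B. Bah and J. Tanner. Improved bounds on restricted isometry constants for Gaussian matrices. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.

\bibitem{BDN} S. Bhamidi, P. S. Dey and A. B. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. \emph{Probab. Theory Related Fields}, 168, 2017.

\bibitem{BGG} S. Bhamidi, D. Gamarnik and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. Preprint, 2025.

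\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.

\bibitem{CHI} H.-B. Chen, F.-H. Ho and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

\bibitem{dBE} A. d'Aspremont, F. Bach and L. El Ghaoui. Optimal solutions for sparse principal component analysis. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{EMS} A. El Alaoui, A. Montanari and M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 49, 2021.

\bibitem{Eld} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

\bibitem{GL} D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. \emph{Ann. Statist.}, 46, 2018.

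\bibitem{HS} B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.}, 78, 2025.

\bibitem{HS2} B. Huang and M. Sellke. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.

\bibitem{HSS} B. Huang, M. Sellke and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

\bibitem{JNRS} M. Journ\'ee, Y. Nesterov, P. Richt\'arik and R. Sepulchre. Generalized power method for sparse principal component analysis. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LT} R. Luss and M. Teboulle. Conditional gradient algorithms for rank-one matrix approximations with a sparsity constraint. \emph{SIAM Review}, 55, 2013. arXiv:1107.1163.

\bibitem{MG} A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278, 2026.

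\bibitem{Mon} A. Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. \emph{FOCS}, 2019.

\bibitem{MW} A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. \emph{Information and Inference}, 13, 2024.

\bibitem{MZ} A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

\bibitem{Mou} J.-C. Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715, 2023.

\bibitem{Mou2} J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 59, 2023.

\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.

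\bibitem{Sub} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 74, 2021.

\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YZ} X.-T. Yuan and T. Zhang. Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.}, 14, 2013.

\end{thebibliography}
\end{document}
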